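# Probabilistic Inference and the Growth of Connection Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a property in counting monadic second order logic (CMSOL) holds in a probabilistic network can be computed by passing tables along a tree decomposition. Consider tables for a separator of $k$ vertices from which the answer can be read off linearly, whatever graph lies on the other side. Their least possible length is the connection rank $r(k)$ of the property. We show that only two kinds of growth occur. For every CMSOL property of loopless labelled multigraphs, and more generally for every complex-valued parameter of such graphs with finite connection ranks, either $r(k)\ge\lfloor k/2\rfloor!$ for all $k$, or $(1+r(k))^{1/k}$ converges to an integer. The second case holds exactly when, for each kind of arc, the perfect matchings between two sets of terminals satisfy a linear identity. For a fixed CMSOL property in this case, exact inference on $n$ variables takes $2^{O(k)}n$ arithmetic operations, where $k$ is the joint treewidth of the network and the queried graph. No multiplicativity, positivity or degree bound is assumed.

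## 1 Introduction

This paper determines when the tables used for exact inference of a graph property can have single exponential length, and which bases of the exponential can occur.

Bodlaender [3] combined the inference algorithm of Lauritzen and Spiegelhalter [17] with Courcelle's theorem [6]. His algorithm computes the probability of any fixed CMSOL property in linear time on networks whose moral graph has bounded treewidth. Its tables have an entry for each state of a tree automaton, and he points out that the number of states decides whether the method is practical.

Linear algebra can do much better than counting states. Hamiltonian cycles [4] and forests [20] can be counted with tables of length $2^{O(k)}$ for separators of $k$ vertices, although the natural automata have $2^{\Theta(k\log k)}$ states. The limit of such compression is the rank $r(k)$ of the connection matrix of Freedman, Lovász and Schrijver [11]. This rank has mostly been determined one problem at a time. For Hamiltonian cycles it is $6^k$ up to polynomial factors [7]. Syntactic conditions give upper bounds on the running time for whole classes of formulas [18, 22], but do not classify individual properties.

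In this paper, we give a classification for all graph parameters whose connection ranks are finite. The test is whether, for each kind of arc and some $t$, the $t!$ perfect matchings between two sets of $t$ terminals give linearly dependent rows of the connection matrix. If not, $r(k)\ge\lfloor k/2\rfloor!$. If so, we prove three things:

- Every graph with $k$ terminals is equivalent to a linear combination of graphs of size $O(k)$.
- There is a positive integer $d$ with $1+r(k)=(d+o(1))^k$.
- For a CMSOL property, inference takes $2^{O(k)}n$ operations.

Thus, over $\mathbb C$, no such parameter has connection ranks of order $2^{k\log\log k}$ or $(2+\sqrt2)^k$. The latter rate does occur modulo 2, for Hamiltonian cycles [8]. Our graphs may have parallel arcs, and our lower bound concerns the length of tables, not running time.

The closest earlier results concern parameters that are multiplicative over disjoint unions. Lovász and Szegedy [19] study rank growth when the parameter is also reflection positive. Schrijver [25] characterizes spin models by rank growth, with terminals allowed to coincide. Whistler [27] uses Deligne's theorem on tensor categories to characterize multiplicative parameters of exponentially bounded *edge*-connection rank, and obtains an integer base for them. CMSOL properties are in general not multiplicative, and tree decompositions cut through vertices of unbounded degree, so these results do not apply here. Our theorem is also an analogue of two theorems on algebras with a polynomial identity: their codimensions grow at most exponentially (Regev [24]), and with an integer base (Giambruno and Zaicev [12]).

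The proof translates graphs into invariant polynomials, as in [10], but with both commuting and anticommuting variables. We filter graphs by square Young diagrams, so that each layer is governed by an ordinary reductive group. Vertices of large degree are then handled with the Briançon–Skoda theorem. The integer base arises as the rank of a bilinear form.

Section 2 contains definitions and the algebraic facts we cite. Section 3 proves the main results. Section 4 gives extensions, and Section 5 gives examples and open questions.

## 2 Preliminaries

### 2.1 Graph parameters and connection rank

Fix finite sets of vertex labels and arc labels. A *graph* is a finite directed multigraph without loops, with labelled vertices and arcs. The *kind* of an arc consists of its label and the labels of its tail and head. A *graph parameter* is a complex-valued function $f$ on isomorphism classes of graphs. It may ignore labels and directions. A property is identified with its indicator function.

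A *$k$-terminal graph* has $k$ distinct vertices numbered $1,\dots,k$. The other vertices are *internal*. Its *size* is the number of internal vertices plus the number of arc ends. The graph $G\oplus H$ is obtained from the disjoint union of two $k$-terminal graphs by identifying terminals with equal numbers, keeping all arcs. We put $f(G\oplus H)=0$ if two such terminals have different labels.

A formal linear combination $x$ of $k$-terminal graphs is *null* if $f(x\oplus H)=0$ for all $H$. Two combinations are *equivalent* if their difference is null. Let $M_k$ be the space of combinations modulo equivalence. The *connection rank* is $r(k)=\dim M_k$. It is the least length of a vector that can be assigned to each $G$ so that every $f(G\oplus H)$ is a linear function of that vector. This linearity is what lets an inference algorithm sum tables over configurations.

Null combinations stay null when we permute terminals, add an isolated terminal, make a terminal internal, or glue a fixed graph to the terminals. Indeed, each operation can be transferred to $H$. So a part of a graph may always be replaced by an equivalent combination.

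We say that $f$ has *finite rank* if all $r(k)$ are finite. This holds for CMSOL properties, with quantification over sets of vertices and arcs [6]. It also holds for the number of sets satisfying a CMSOL formula [16].

**Definition 1.** *For a kind of arc and $\sigma\in S_t$, consider the $2t$-terminal graph without internal vertices that has an arc of this kind from $i$ to $t+\sigma(i)$ for each $i\le t$. The parameter $f$ has* matching identities *if, for every kind, there is a $t$ for which these $t!$ graphs are linearly dependent in $M_{2t}$.*

A dependency for $t$ gives one for $t+1$ by adding an arc, so one $t$ can serve all kinds.

### 2.2 Probabilistic networks and queries

A *probabilistic network* is a directed acyclic graph of variables, with a table of conditional probabilities for each variable given its parents. Values come from a fixed finite set. The probability of a configuration $x$ is the product of the corresponding table entries. In the *moral graph*, each variable forms a clique with its parents.

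A *query graph* $Q$ is a loopless directed multigraph whose vertices and arcs are variables of the network, and whose labels are the values of these variables. A configuration $x$ thus gives a graph $Q(x)$. The *inference problem* for $f$ is to compute the expectation of $f(Q(x))$. The *width* of an instance is the treewidth of the moral graph after adding a triangle $\{e,u,v\}$ for every arc $e$ of $Q$ from $u$ to $v$.

The setting of [3] is obtained by taking for $Q$ the network itself, with constant variables for its arcs. The width is then at most the maximum of 2 and the treewidth of the moral graph. As in [3], arithmetic operations have unit cost.

### 2.3 Tools from algebra

**(A)** The algebra $\mathbb C[S_n]$ has one block for each Young diagram $\lambda$ with $n$ cells, with central idempotent $e_\lambda$ and irreducible module $S^\lambda$. A nonzero element of the block $\nu$ of $\mathbb C[S_t]$, $t\le n$, generates in $\mathbb C[S_n]$ the ideal consisting of the blocks $\lambda\supseteq\nu$. Write $\square_j$ for the $j\times j$ square. For $n=j^2$, the element $J_n=\sum_{i<n}(i\;n)$ acts as zero on $S^{\square_j}$, since the only removable cell has content zero. See [21].

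**(B)** (Berele and Regev [1], Sergeev [26].) Let $V=\mathbb C^{a|b}$ be a super vector space, and let $S_n$ permute the factors of $V^{\otimes n}$ with the usual signs. Then
$$V^{\otimes n}=\bigoplus_\lambda S^\lambda\otimes S_\lambda(V),$$
where $\lambda$ ranges over the diagrams that do not contain the cell $(a+1,b+1)$. The $S_\lambda(V)$ are simple $\mathfrak{gl}(V)$-modules whose total dimension is polynomially bounded in $n$. The invariants of $V^{\otimes n}\otimes V^{*\otimes n'}$ are zero for $n\ne n'$, and are spanned by the permutations for $n=n'$. Finally, $\dim S_{\square_j}(\mathbb C^{j|j})=2^{j^2}$.

**(C)** Let a complex reductive group $\Gamma$ act linearly on a finite-dimensional space, and let $p$ be a point. If no invariant polynomial distinguishes $p$ from some point of a stable subspace, then some one-parameter subgroup moves $p$ to a limit in that subspace [14]. If the orbit of $p$ is closed, then its stabilizer $\Delta$ is reductive. In that case, every $\Delta$-fixed vector in a finite-dimensional $\Gamma$-module is the value at $p$ of an equivariant polynomial map [23].

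**(D)** (Łojasiewicz; see [2].) Let $\psi,\varphi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, and let $\psi$ vanish wherever $\varphi$ does. Then $\psi^c=O(\varphi)$ for some positive integer $c$.

**(E)** (Briançon and Skoda [5].) If holomorphic germs at $0\in\mathbb C^n$, $n\ge1$, satisfy $|g|=O(\max_l|g_l|^n)$, then $g$ lies in the ideal generated by the $g_l$. If all of them are polynomials that are homogeneous for a positive grading, taking homogeneous parts gives the same conclusion in the polynomial ring.

## 3 Main results

**Theorem 1.** *Let $f$ be a graph parameter of finite rank.*

*(a) If $f$ does not have matching identities, then $r(k)\ge\lfloor k/2\rfloor!$ for all $k$.*

*(b) If $f$ has matching identities, then there is a constant $C$ such that each $M_k$ is spanned by graphs of size at most $C(k+1)$. Moreover, $(1+r(k))^{1/k}$ converges to a positive integer.*

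**Theorem 2.** *Let $f$ be a fixed rational-valued graph parameter of finite rank that has matching identities and can be evaluated on graphs of size $m$ in time $2^{O(m)}$. Then the inference problem for $f$, on instances of width $k$ with $n$ variables, can be solved with $2^{O(k)}n$ operations. In particular, this holds for every CMSOL property with matching identities.*

Part (a) of Theorem 1 is immediate. For some kind, the matchings are independent for every $t$, so $r(2t)\ge t!$. They stay independent after adding an isolated terminal with the label of a tail, since a dependency would extend to one for $t+1$. So also $r(2t+1)\ge t!$.

For the rest of this section, $f$ has finite rank and has matching identities for a common $t$. Constants may depend on $f$.

### 3.1 Two consequences of the identities

The first lemma uses queue layouts [13]. It follows the idea of Latyshev's proof of Regev's theorem (see [12]).

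**Lemma 1.** *There are a constant $q$ and a class of* sparse *graphs with the following properties. Every $k$-terminal graph is equivalent to a combination of sparse graphs of the same size. Sparse graphs are properly $q$-colourable. The sparse $k$-terminal graphs of size at most $m$ can be listed in time $2^{O(k+m)}$.*

*Proof.* Order the vertices, starting with the terminals in their given order. Classify arcs by their kind and by whether they point forward or backward. A *$t$-nest* consists of $t$ arcs of one class that join positions $u_i$ and $v_i$, where
$$u_1<\dots<u_t<v_t<\dots<v_1 .$$
Call a graph sparse if it has such an order without a $t$-nest.

An identity can be multiplied by any permutation, so it expresses a $t$-nest through the other matchings between the $u_i$ and the $v_i$. By the rearrangement inequality, each of these has a smaller sum of squared arc lengths. So repeated replacement ends in sparse graphs.

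In a sparse graph, split each class by nesting depth into fewer than $t$ sets without a 2-nest. In such a set, the $i$th smallest left end is joined to the $i$th smallest right end. The set is therefore determined by two multisets of positions, which gives the listing. Also, arcs of the set that are not parallel have different midpoints. So any $n$ vertices span fewer than $2n$ of them, not counting multiplicities. The underlying simple graph has bounded degeneracy, and hence bounded chromatic number. ∎

Given $n$ arcs of one kind in a graph $G$, number their tail ends and their head ends. Let $G_\sigma$ be obtained by joining tail $i$ to head $\sigma(i)$. By linearity, we can *rewire* the arcs by any element of $\mathbb C[S_n]$. The identities concern arcs with $2t$ distinct endpoints. We now allow tails to coincide with each other, and likewise heads.

**Lemma 2.** *There is a $j_0$ with the following property. Take any set of arcs of one kind such that no vertex is both the tail of one and the head of another. Rewiring them by an element of a block $\lambda\supseteq\square_{j_0}$ gives a null combination.*

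*Proof.* For a set $T$ of $|\nu|$ positions, write $e_\nu^T$ for $e_\nu$ acting on $T$.

*Claim.* Fix a diagram $\nu$ with $s$ cells, let $j$ be large enough, and put $n=j^2$. Partition $[n]$ into classes. Suppose $v\in S^{\square_j}$ is fixed by all permutations within classes, and $e_\nu^Tv=0$ for each $s$-set $T$ that meets every class at most once. Then $v=0$.

*Proof.* Suppose $v$ is a unit vector for an invariant inner product. As $\square_j$ has no row of length $j+1$, each class has at most $j$ elements. A random $s$-set meets some class twice with probability at most $s^2/j$. So the average of $\langle e_\nu^Tv,v\rangle$ over all $T$ is at most $s^2/j$.

The average of the $e_\nu^T$ is central. It acts as the scalar $\chi(e_\nu)$, where $\chi$ is the character of $S^{\square_j}$ normalized by $\chi(1)=1$. Let $1\ne\pi\in S_s$, and write $\pi=\pi'(x\;y)$ with $\pi'\in S_s$ fixing $x$. For $x'>s$, the permutation $\pi'(x'\;y)$ is conjugate to $\pi$. The sum $\sum_{x'\ne y}(x'\;y)$ is conjugate to $J_n$, so it acts as zero. Hence
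$$(n-s)\chi(\pi)=-\sum_{x'\le s,\ x'\ne y}\chi\bigl(\pi'(x'\;y)\bigr),$$
and $|\chi(\pi)|\le s/(n-s)$. Thus $\chi(e_\nu)$ tends to $(\dim S^\nu)^2/s!>0$ as $j$ grows, a contradiction. ∎

By (A), it suffices to prove the lemma for a square and for graphs without terminals. The dependencies among the matchings form a two-sided ideal of $\mathbb C[S_t]$, so they include some $e_\nu$.

First suppose that the $j^2$ arcs have distinct tails. Let $S_{j^2}$ act on the function $F(\sigma)=f(G_\sigma)$ by permuting head ends, and put two head ends in the same class if they lie at the same vertex. Every equivariant projection of $F$ to $S^{\square_j}$ satisfies the hypotheses of the claim. So for some $j_1$, the block $\square_{j_1}$ gives an identity for distinct tails and arbitrary heads. Now repeat the argument with $\nu=\square_{j_1}$, permuting tail ends. ∎

### 3.2 Diagrams and layers

A *colour* is a triple $(\text{label},i_1,i_2)$ with $i_1,i_2\in[q]$. A *sort* is a triple $(\text{kind},h,i)$, where $h\in\{1,2\}$ is its *side* and $i\in[q]$. An arc of this sort must have the given kind, a tail with $i_h=i$, and a head with $i_h\ne i$. So no vertex carries both a tail and a head of the same sort. A $q$-colourable graph can be given colours and sorts using one prescribed side only.

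A *diagram* is such a coloured graph with terminals, in which arcs may also end at two further kinds of nodes.

- A *leg* is a numbered node with exactly one arc end.
- A *box* is an internal node with a numbered list of arc ends. It abbreviates a fixed linear combination of ways to distribute these ends over new internal vertices, respecting the colour rules. There is a fixed finite set of box types.

Boxes and the second side are needed only in Section 3.6. The *profile* of a diagram lists its nodes with their colours or box types and their numbers of ends of each sort. The *mass* of an internal node is one plus its number of ends. The mass of a diagram is the total mass of its internal nodes plus the number of ends at terminals. For graphs, this is the size.

A *completion* of a diagram $\rho$ is formed with another diagram $\eta$. We identify the terminals of $\rho$ with distinct vertices of $\eta$ of the same colours. We also *splice* all legs of $\rho$ with all legs of $\eta$ in pairs: two legs of equal sort and opposite direction are deleted, and their arcs are merged. The terminals of the result are those of $\eta$. If splicing creates a closed curve without nodes, the result is zero. A combination of diagrams with common terminal colours and legs is completed by using the same $\eta$ for all terms.

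Fix a profile without legs that has $n_c$ tails and $n_c$ heads of each sort $c$. The span of the diagrams with this profile is the quotient of $\bigotimes_c\mathbb C[S_{n_c}]$ by a finite group, which permutes the ends at a vertex and permutes identical internal nodes. This group acts by left and right multiplications. So the quotient still splits into blocks $(\lambda_c)_c$.

For a vector $j=(j_c)_c$, the *layer* $\mathcal L_j$ is the sum, over all profiles, of the blocks in which the largest square in $\lambda_c$ is $\square_{j_c}$ for each $c$. We order vectors coordinatewise and write $\mathcal L_{\ge j}$ and $\mathcal L_{>j}$ for the corresponding sums of layers. Making a terminal internal preserves layers.

Let $\mathcal K$ be the sum of the layers with some $j_c\ge j_0$. Only finitely many layers lie outside $\mathcal K$. By Lemma 2, every element of $\mathcal K$ is null once its boxes are expanded and its colours are forgotten.

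### 3.3 From diagrams to polynomials

Fix a vector $j$, and put
$$V_c=\mathbb C^{j_c|j_c},\qquad \mathfrak g=\bigoplus_c\mathfrak{gl}(V_c),\qquad \Gamma=\prod_c GL(j_c)\times GL(j_c),\qquad N=\sum_c 2j_c .$$
The Lie algebra of $\Gamma$ is the even part $\mathfrak g_0$ of $\mathfrak g$. All tensor products and symmetric algebras below are taken in the super sense.

A tail of sort $c$ carries the space $V_c$, and a head carries $V_c^*$. For a colour $a$, let $\Lambda_a$ be the symmetric algebra on the sum of the spaces of the ends allowed at $a$. Let $Y$ be the direct sum of all $\Lambda_a$ and, for each box type, the tensor product of the spaces of its ends. For a list $\mathbf a=(a_1,\dots,a_k)$ of terminal colours, put
$$R_{\mathbf a}=\operatorname{Sym}(Y)\otimes\Lambda_{a_1}\otimes\dots\otimes\Lambda_{a_k}.$$

This is a polynomial ring in even and odd variables, which we choose as weight vectors for the diagonal torus of $\Gamma$. Each type of internal node has finitely many variables, and we give them the mass of that node. Each terminal has at most $N$ variables, of mass 1. The weight of a variable is a vector in $\mathbb Z^N$ whose $\ell_1$-norm is at most its mass.

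Let $\rho$ be a diagram with terminal colours $\mathbf a$, and let $T$ be the tensor product of the spaces at its legs. Place the canonical invariant tensor of $V_c\otimes V_c^*$ on every arc of sort $c$, and multiply the factors that meet at each vertex. At each internal node, regard the result as an element of $Y$, and multiply these elements in $\operatorname{Sym}(Y)$. This defines
$$Z(\rho)\in(R_{\mathbf a}\otimes T)^{\mathfrak g}.$$
Its coordinates in a basis of $T$ are the *coefficients* of $\rho$. Gluing terminals corresponds to multiplication, and splicing corresponds to contraction. A closed curve gives the superdimension of $V_c$, which is zero.

The part of $R_{\mathbf a}\otimes T$ belonging to a profile is the quotient of a tensor product of spaces $V_c$ and $V_c^*$ by the finite group described in Section 3.2. Taking such quotients is exact. So (B) has two consequences:

- $Z$ maps onto $(R_{\mathbf a}\otimes T)^{\mathfrak g}$, profile by profile.
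- On diagrams without legs, its kernel is the sum of the layers $\mathcal L_{j'}$ with $j'_c>j_c$ for some $c$.

Modules over $\mathfrak g$ need not be semisimple. The next lemma lets us work with the reductive group $\Gamma$ instead, at the price of an error in higher layers.

Let $T_0=\bigotimes_cV_c^{\otimes j_c^2}$. Let $e$ be a product of primitive idempotents, one from each block $\square_{j_c}$. If $\xi$ has legs $T_0\otimes T_0^*$, let $\operatorname{cl}(\xi)$ be the combination obtained by joining the two groups of legs through $e$.

**Lemma 3.** *There is a linear functional on $T_0\otimes T_0^*$ with the following properties, where $\theta(\xi)$ denotes the result of applying it to $Z(\xi)$.*

*(a) $\theta$ maps the combinations of diagrams with legs $T\otimes T_0\otimes T_0^*$ onto $(R_{\mathbf a}\otimes T)^\Gamma$, profile by profile.*

*(b) The image of $\operatorname{cl}$ is $\mathcal L_{\ge j}$. If $\theta(\xi)=0$, then $\operatorname{cl}(\xi)\in\mathcal L_{>j}$.*

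*Proof.* We use a standard argument for Kac modules. By (B), $W=eT_0$ is a simple $\mathfrak g$-module of dimension $2^{\sum j_c^2}$. Grade it by the number of odd tensor factors. Its part of degree zero is a product of powers of determinants, so it is spanned by a single vector $w$. Let $w^*$ be the corresponding coordinate functional. Then $w\otimes w^*$ is $\Gamma$-invariant.

Write $\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$, where $\mathfrak g_+$ raises the degree. Then $\mathfrak g_-w=0$ and $\mathfrak g_+w^*=0$. Simplicity gives $W=U(\mathfrak g_+)w$. So the submodule generated by $w\otimes w^*$ contains $W\otimes w^*$. The functionals $\phi$ for which it contains $W\otimes\phi$ form a nonzero submodule of the simple module $W^*$. Hence $w\otimes w^*$ generates $E=W\otimes W^*$.

The induced module $U(\mathfrak g)\otimes_{U(\mathfrak g_0)}\mathbb C$ therefore maps onto $E$. Both have dimension $2^{2\sum j_c^2}$, so they are isomorphic. Since $E\cong E^*$, Frobenius reciprocity gives a bijection
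$$(X\otimes E)^{\mathfrak g}=\operatorname{Hom}_{\mathfrak g}(E^*,X)\longrightarrow X^\Gamma \tag{1}$$
for $X=R_{\mathbf a}\otimes T$, by evaluation at the generator. Our functional is the projection of $T_0\otimes T_0^*$ onto $E$ given by $e$, followed by this evaluation. Part (a) follows from (1) and the surjectivity of $Z$.

For (b), suppose first that no arc of $\xi$ joins two legs. Then $\operatorname{cl}(\xi)$ is a rewiring by $e$, and by (A) such rewirings span $\mathcal L_{\ge j}$. If an arc does join two legs, it closes one strand of an element $u$ of a square block of some $\mathbb C[S_n]$. Closing the last strand of $u$ gives the part of $uJ_n$ supported on $S_{n-1}$, as one checks on permutations. This is zero by (A).

Finally, if $\theta(\xi)=0$, then the $E$-component of $Z(\xi)$ vanishes by (1). So $\operatorname{cl}(\xi)$ lies in $\mathcal L_{\ge j}\cap\ker Z=\mathcal L_{>j}$. ∎

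### 3.4 Large diagrams

We use the result of this subsection twice. In the first use, all mass is *marked*. In the second, only the mass of the boxes is marked. Variables are marked accordingly, and a monomial is marked if it contains a marked variable. A *marked invariant* is a $\Gamma$-invariant polynomial in the even variables all of whose monomials are marked.

Let $\mathcal R$ be a set of combinations of diagrams, called *relations*, and let $\langle\mathcal R\rangle$ be the span of their completions. For given $j$ and $\mathbf a$, let $I_{j,\mathbf a}\subseteq R_{\mathbf a}$ be the ideal generated by the coefficients of the relations with terminal colours $\mathbf a$. It is $\Gamma$-stable.

**Proposition 1.** *Suppose that, for all $j$ and $\mathbf a$, every marked invariant is nilpotent modulo $I_{j,\mathbf a}$. Then for each $\varepsilon>0$ there is a $C$ such that $\langle\mathcal R\rangle+\mathcal K$ contains every diagram without legs that has $k$ terminals, mass $m>C(k+1)$, and marked mass at least $\varepsilon m$.*

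The proof needs a lemma on zero sums. An *item* has a positive integer mass and a vector in $\mathbb Z^N$ whose $\ell_1$-norm is at most that mass. It may be marked.

**Lemma 4.** *Let $N$, $\varepsilon>0$, and a function $\tau$ with $\tau(D)\to0$ be given. There are $b$ and $\delta>0$ such that the following holds. Consider a family of items with vector sum zero, total mass $m\ge b$, and marked mass at least $\varepsilon m$. Suppose that, for each $D\ge1$, the items of mass greater than $D$ have total mass at most $\tau(D)m$. Then there are at least $\delta m$ disjoint subfamilies that each have sum zero, have mass at most $b$, and contain a marked item.*

*Proof.* Otherwise, take counterexamples for $b=i$ and $\delta=1/i$, for all $i$. There are countably many types of items. On a subsequence, the number of items of each type, divided by $m$, converges to a frequency. By the bound involving $\tau$, the vectors weighted by these frequencies have an absolutely convergent sum equal to zero. For the same reason, some marked type has positive frequency.

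Let $S$ be the set of vectors of the types with positive frequency. The cone generated by $S$ equals the span of $S$. Otherwise, some linear functional would be nonnegative on $S$ and positive somewhere on $S$, contradicting the zero sum. So the negative of the vector of our marked type is a nonnegative rational combination of finitely many vectors of $S$.

Clearing denominators gives a fixed zero-sum multiset of types of positive frequency that includes the marked type. It has $\Omega(m)$ disjoint copies in all late families of the subsequence, a contradiction. ∎

*Proof of Proposition 1.* Consider sequences $x_1,x_2,\dots$ in which each $x_i$ is a combination of diagrams with a single profile, without legs, with $k_i$ terminals and mass $m_i$. Call such a sequence *bad* if $m_i/(k_i+1)\to\infty$, the marked mass is $\Omega(m_i)$, and no $x_i$ lies in $\langle\mathcal R\rangle+\mathcal K$.

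If the proposition fails, there is a bad sequence. Taking components and a subsequence, we find one inside a single layer $\mathcal L_j$ outside $\mathcal K$. Choose such a $j$ maximal. We will construct a bad sequence in a higher layer.

Pass to a subsequence on which, for each $w$, the fraction of the mass that lies in internal nodes of mass $w$ has a limit $\alpha_w$. Then $\sum_w\alpha_w\le1$. Put
$$\tau(D)=\frac1D+2\sum_{w>D}\alpha_w .$$
Take $b$ and $\delta$ from Lemma 4, with $\varepsilon$ a positive lower bound on the marked fraction in this sequence.

Consider the finitely many lists $\mathbf a$ in which each colour occurs at most $N$ times. For each, the marked invariants in the variables of mass at most $b$ generate a finitely generated ideal. Choose finitely many of these invariants as generators, homogeneous in mass and in marked mass. Replace each by a power that lies in $I_{j,\mathbf a}$, and let $\mathcal P$ be the resulting finite set. For an arbitrary list $\mathbf a$, let $\mathcal P_{\mathbf a}$ consist of all copies of members of $\mathcal P$ placed on distinct terminals of $\mathbf a$ with the right colours.

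A *point* assigns complex values to the even variables. We use norms invariant under the unitary subgroup of $\Gamma$. Define
$$\psi(p)=\min_{\kappa}\ \max_{\mu}\ |\mu(\kappa p)|.$$
Here $\kappa\in\Gamma$ is unitary, and $\mu$ ranges over the marked monomials in even variables that have weight zero and mass at most $b$. An empty maximum is zero.

*Claim 1.* There is an integer $c$, independent of $\mathbf a$, such that on the unit ball
$$\psi(p)^c=O\Bigl(\max_{g\in\mathcal P_{\mathbf a}}|g(p)|\Bigr).$$
The implicit constant may depend on $\mathbf a$.

*Proof.* A point gives each terminal a vector, in a space of dimension at most $N$ that depends only on its colour. For each colour, choose among these vectors a basis of their span of maximum volume. By Cramer's rule, the other vectors are combinations of the basis with coefficients of absolute value at most 1. These equations are preserved by $\kappa$. So $\psi(p)\le N^b\psi(p')$, where $p'$ is the restriction to the chosen terminals (if $N=0$, then $\psi(p)=\psi(p')$). It thus suffices to treat the finitely many lists used to define $\mathcal P$.

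By (D), we need only show that $\psi(p)=0$ when all marked invariants in the variables of mass at most $b$ vanish at $p$. Write $p=(p_1,p_2)$, with $p_1$ the marked coordinates. No invariant distinguishes $p$ from $(0,p_2)$. By (C), there is a diagonal one-parameter subgroup $\gamma$ that moves some point of the orbit of $p$ to a limit whose marked coordinates are zero.

The points that $\gamma$ moves to such a limit form a subspace that is stable under a Borel subgroup. Since $\Gamma$ is the product of this Borel subgroup and the unitary subgroup, the subspace contains $\kappa p$ for some unitary $\kappa$. Each $\mu$ is constant along $\gamma$ and vanishes at the limit. So $\mu(\kappa p)=0$. ∎

Now choose a constant $D'\ge\max(2,b)$ that exceeds the mass of every box. In $x_i$, turn the internal vertices of mass greater than $D'$ into terminals, in some order. This gives $x_i'\in\mathcal L_j$, of mass $m\ge m_i/2$, with a list $\mathbf a$ of at most $k_i+m_i/D'$ terminals. The number $n$ of variables of mass at most $D'$ in $R_{\mathbf a}$ satisfies
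$$n\le N(k_i+m_i/D')+O_{D'}(1).$$
Neither $c$ nor $\delta$ depends on $D'$. So we can fix $D'$ such that, for all large $i$,
$$(c+1)n\le\delta m. \tag{2}$$
By Lemma 3, write $x_i'=\operatorname{cl}(\xi)$, where $\xi$ has the same nodes apart from its legs. Put $g=\theta(\xi)$.

*Claim 2.* For large $i$, the polynomial $g$ lies in the ideal generated by $\mathcal P_{\mathbf a}$.

*Proof.* Regard the variables in a monomial of $g$, with multiplicity, as items. Their weights sum to zero because $g$ is $\Gamma$-invariant. There is one item for each internal node, and one item of mass 1 for each end at a terminal. No item has mass above $D'$. So for large $i$, the definition of $\tau$ ensures that Lemma 4 applies.

The monomial therefore has at least $\delta m$ disjoint marked factors of weight zero and mass at most $b$. An odd variable occurs at most once, so at most $n$ of these factors contain one. By (2), at least $cn$ of them are among the monomials $\mu$.

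Expand $g$ as a polynomial in the odd variables, with coefficients $g_S$ in the even variables. Let $p$ be in the unit ball, and let $\kappa$ attain $\psi(p)$. Then $|g_S(\kappa p)|=O(\psi(p)^{cn})$ for every $S$. As $g$ is invariant and $\kappa$ is unitary, the same bound holds for $|g_S(p)|$. Claim 1 gives
$$|g_S(p)|=O\Bigl(\max_{g'\in\mathcal P_{\mathbf a}}|g'(p)|^{\,n}\Bigr).$$
There are at most $n$ even variables, so (E) applies to each $g_S$. ∎

Each member of the finite set $\mathcal P$ has a fixed expression in coefficients of relations. By Claim 2, we can therefore write
$$g=\sum_\rho\langle Z(\rho),u_\rho\rangle .$$
Here the $\rho$ are relations placed on the terminals, $u_\rho\in R_{\mathbf a}\otimes T_\rho^*$, and the brackets contract the legs $T_\rho$ of $\rho$. By homogeneity, we can arrange that all terms have the mass and marked mass of $g$, up to an additive constant.

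Averaging over the unitary subgroup makes each $u_\rho$ invariant. Then $u_\rho=\theta(\eta_\rho)$ by Lemma 3(a). Let $\xi'$ be the sum of the combinations obtained by gluing $\rho$ to $\eta_\rho$ along the terminals and the legs $T_\rho$. Then $\theta(\xi')=g$ and $\operatorname{cl}(\xi')\in\langle\mathcal R\rangle$. By Lemma 3(b), $x_i'-\operatorname{cl}(\xi')\in\mathcal L_{>j}$.

Make the added terminals internal again. We find that $x_i$ is congruent modulo $\langle\mathcal R\rangle$ to an element of $\mathcal L_{>j}$, whose diagrams have the mass and marked mass of $x_i$ up to an additive constant. Some component of this element, with a single profile and in a single layer, lies outside $\langle\mathcal R\rangle+\mathcal K$. A subsequence of these components is a bad sequence in a layer above $j$, a contradiction. ∎

### 3.5 The exponential bound and the algorithm

**Lemma 5.** *There is a $C$ such that each $M_k$ is spanned by the sparse graphs of size at most $C(k+1)$. Hence $r(k)\le 2^{O(k+1)}$.*

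*Proof.* Call a terminal graph *reducible* if it is equivalent to a combination of smaller graphs. Since $f$ has finite rank, there is a nondecreasing function $\beta$ such that every $s$-terminal graph of size greater than $\beta(s)$ is reducible.

Use no boxes, and mark all mass. Let $\mathcal R$ consist of all diagrams that have $s$ terminals, $\ell$ legs, and mass greater than $\beta(s+\ell)+2\ell$, for any $s$ and $\ell$. In such a diagram, delete the legs with their arcs, and turn the internal vertices adjacent to legs into terminals. The mass drops by at most $2\ell$, so the resulting graph is reducible. It is a part of every nonzero completion of the diagram, so these completions are reducible too.

Let $g$ be a marked invariant that is homogeneous in mass. Its mass is positive. By Lemma 3(a), a high power of $g$ equals $\theta(\xi)$, where the diagrams in $\xi$ have large mass and a fixed number of terminals and legs. These diagrams belong to $\mathcal R$. Thus all marked invariants are nilpotent modulo $I_{j,\mathbf a}$.

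By Proposition 1, a sparse graph of size $m>C(k+1)$ lies in $\langle\mathcal R\rangle+\mathcal K$ once it is coloured. Both summands are graded by mass. So the graph is equivalent to a combination of reducible graphs of size $m$, and is itself reducible. Lemma 1 and induction on the size finish the proof. ∎

*Proof of Theorem 2.* Compute a tree decomposition of width at most $2k+1$ in time $2^{O(k)}n$ [15], and make it nice.

For each $s\le2k+2$, list the sparse $s$-terminal graphs of size at most $C(s+1)$, and evaluate $f(G\oplus H)$ on all pairs. By Lemmas 1 and 5, this takes time $2^{O(k)}$ and yields a basis of $M_s$ with an invertible matrix of values. We can then find the coordinates of any $s$-terminal graph of size $O(k)$ by pairing it with the basis.

In particular, $2^{O(k)}$ operations give the matrices for adding a terminal, making a terminal internal, exchanging two terminals, and adding an arc. They also give the bilinear map $M_s\times M_s\to M_s$ that glues two graphs along their terminals.

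Assign each probability table and each arc of $Q$ to one node whose bag contains its variables. For a node $i$, let $Q_i$ consist of the vertices of $Q$ in the bags of its subtree and the arcs assigned to that subtree. Its terminals are the vertices of $Q$ in the bag of $i$. For each configuration $x$ of this bag, store
$$\sum_{x'}\ \pi_i(x')\,[Q_i(x')]\ \in M_s .$$
Here $x'$ ranges over the extensions of $x$ to the variables of the subtree, and $\pi_i(x')$ is the product of the table entries assigned to the subtree.

Introducing a variable adds a terminal if the variable is a vertex of $Q$. Forgetting it sums over its values and makes that terminal internal. A join applies the bilinear map. Assigned tables contribute scalar factors, and assigned arcs are added by their matrices. So the vectors of a node follow from those of its children, and the total cost is $2^{O(k)}n$. At the root, whose bag is empty, apply $f$ to the stored element of $M_0$.

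A fixed CMSOL formula can be evaluated in time $2^{O(m)}$ by trying all values of its quantified variables. This gives the last statement of the theorem. ∎

### 3.6 The base is an integer

Enlarge $C$ so that, for $k\ge1$, graphs of size at most $Ck$ suffice in Lemma 5. For $0<\eta<1/2$, put $D=\lceil C/\eta\rceil$ and $k'=k-\lfloor\eta k\rfloor$. Let $M'\subseteq M_k$ be the span of the $q$-colourable graphs of size at most $Ck$ whose first $k'$ terminals have degree at most $D$. Any graph of that size has at least $k'$ such terminals. So $M_k$ is the sum of $\binom{k}{k'}$ translates of $M'$ under $S_k$.

**Lemma 6.** *For large $k$, the $S_{k'}$-module $M'$ has at most $2^{\zeta(\eta)k}$ irreducible summands, where $\zeta(\eta)\to0$ as $\eta\to0$. All of them occur in $A^{\otimes k'}$, for a finite-dimensional super space $A$ that does not depend on $k$.*

*Proof.* Use $Z$ with all $j_c=j_0$, so that its kernel lies in $\mathcal K$. Let $\Lambda=\bigoplus_a\Lambda_a$, and let $A$ be its part of degree at most $D$. Then $M'$ is a subquotient of $B\otimes A^{\otimes k'}$. Here $B$ is the part of $\operatorname{Sym}(Y)\otimes\Lambda^{\otimes(k-k')}$ of mass at most $Ck$, and $S_{k'}$ acts trivially on it.

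There are polynomially many variables of each mass, so the Hilbert series $h_1$ of $\operatorname{Sym}(Y)$ converges on $(0,1)$. The Hilbert series $h_2$ of $\Lambda$ satisfies $h_2(1-\eta)\le\eta^{-O(1)}$. Evaluating both at $1-\eta$ gives
$$\dim B\le(1-\eta)^{-Ck}\,h_1(1-\eta)\,\eta^{-O(\eta k)}.$$
By (B), $A^{\otimes k'}$ has polynomially many irreducible summands. ∎

Let $\varrho=\limsup(1+r(k))^{1/k}$, which is finite by Lemma 5. If $\varrho=1$, we are done. Otherwise, let $d\ge1$ be the integer with $d<\varrho\le d+1$. We show that $\liminf r(k)^{1/k}\ge d+1$, which completes the proof of Theorem 1.

Let $\nu=(d+1,d,\dots,1)$ be the staircase, with $s$ cells. It contains the cell $(a+1,b+1)$ exactly when $a+b\le d$. So by (B):

- If $e_\nu$ acts nontrivially on the $s$th tensor power of a super space, then that space has dimension at least $d+1$.
- If $\mu\not\supseteq\nu$, then $S^\mu$ occurs in a tensor power of a super space of dimension $d$. Hence $\dim S^\mu\le d^{|\mu|}$.

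A *half* of side $h$ consists of a label, a value $i_h$, and some arc ends of side $h$ that these allow. Two halves of opposite sides with the same label unite to a vertex. If the labels differ, their union is zero.

We now specify the boxes. A box has $s$ halves of each side, each with a bounded number of ends. It stands for the sum over $\sigma\in S_s$ of the ways to unite these halves according to $\sigma$, with the coefficients of $e_\nu$. Only boxes are marked.

*Claim 3.* For a suitable bound on the number of ends, there are diagrams without terminals and legs, of arbitrarily large mass $m$ and marked mass $\Omega(m)$, on which $f$ is nonzero.

*Proof.* Choose $\gamma>0$ such that $r(k)\ge(d+2\gamma)^k$ for infinitely many $k$. Take $\eta$ small. By Lemma 6, for large such $k$, the module $M'$ has a summand $S^\lambda$ of dimension at least $(d+\gamma)^k$.

Take a largest family of disjoint $s$-subsets of $[k']$ for which the product $e^*$ of the corresponding copies of $e_\nu$ acts nontrivially on $S^\lambda$. Let it have $u$ members. The restriction of $S^\lambda$ to $S_{su}\times S_{k'-su}$ has a summand $S^\alpha\otimes S^\mu$ on which $e^*$ is nonzero. By maximality, $\mu\not\supseteq\nu$. Also, $S^\alpha$ occurs in $A^{\otimes su}$. Frobenius reciprocity gives
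$$(d+\gamma)^k\le\binom{k'}{su}(\dim A)^{su}\,d^k .$$
Hence $u\ge\varepsilon k$ for a constant $\varepsilon>0$.

Since $e^*M'\ne0$, there are $q$-colourable graphs $G,H$ of size at most $Ck$ with $f(e^*G\oplus H)\ne0$, where the first $k'$ terminals of $G$ have degree at most $D$. At least $\varepsilon k/2$ of the $s$-sets contain only terminals of degree at most $2C/\varepsilon$ in $H$. Expand the idempotents of the other sets, and keep a term with nonzero value. Colour $G$ on side 1 and $H$ on side 2. Each remaining set is then a box. ∎

Let $\mathcal R$ consist of all combinations of diagrams such that $f$ vanishes on all their completions without terminals. By Claim 3, the conclusion of Proposition 1 fails. So for some $j$ and $\mathbf a$, there is a marked invariant $g$ that is not nilpotent modulo $I=I_{j,\mathbf a}$. Fix these. We regard points as homomorphisms $R_{\mathbf a}\to\mathbb C$, and write $p_w$ for the restriction of $p$ to the variables of mass at most $w$.

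*Claim 4.* There is a point $p$ with $I(p)=0$ and $g(p)\ne0$ such that, for all large $w$, the orbit of $p_w$ is closed and its stabilizer is a fixed group $\Delta$.

*Proof.* Every nonzero commutative $\mathbb C$-algebra of countable dimension has a homomorphism to $\mathbb C$, and the odd variables generate a nil ideal. Inverting $g$, we find a point that kills $I$ and gives $g$ a value $g_0\ne0$.

Take an ideal $\mathfrak m$ that is maximal among the proper $\Gamma$-stable ideals containing $I$, the odd variables and $g-g_0$. Let $p$ be a point that kills $\mathfrak m$. By maximality, $\mathfrak m$ is the ideal of all polynomials that vanish on the orbit of $p$.

The stabilizers of the $p_w$ decrease, so they equal some $\Delta$ for all $w\ge w_1$. The polynomials vanishing on the boundary of the orbit of $p_{w_1}$ generate a stable ideal that is not contained in $\mathfrak m$. So this ideal contains a polynomial that equals 1 on the orbit of $p$.

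Hence, for large $w$, no point in the orbit closure of $p_w$ projects to that boundary. Every orbit in this closure then projects onto the orbit of $p_{w_1}$, and so has dimension at least $\dim\Gamma/\Delta$. Boundary orbits would have smaller dimension, so there are none. ∎

Let $\Lambda^h$ be the direct sum, over all labels and values $i_h$, of the symmetric algebras on the allowed ends of side $h$. Uniting halves maps $\Lambda^1\otimes\Lambda^2$ to $Y$. Composing with $p$ gives an even, $\Delta$-invariant bilinear form $y$ on $\Lambda^1\times\Lambda^2$.

As $g(p)\ne0$, some box variable is nonzero at $p$. A box with a leg at each end, minus its expansion, is a relation. So the value of this variable has the form $y^{\otimes s}(e_\nu v_1,v_2)$, with tensors $v_1,v_2$ of bounded degree. Restrict $y$ to parts of $\Lambda^1$ and $\Lambda^2$ of sufficiently large bounded degree. Then $e_\nu$ acts nontrivially on the $s$th tensor power of the first part modulo the radical. So the restriction has rank at least $d+1$.

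By (C), $\Delta$ is reductive. Choose $\Delta$-stable complements $U_1$ and $U_2$ of the two radicals. They are dual under $y$, and have dimension at least $d+1$. Put
$$\Omega_k=\bigl(U_1^{\otimes k}\otimes U_2^{\otimes k}\bigr)^\Delta\cong\operatorname{End}_\Delta\bigl(U_1^{\otimes k}\bigr).$$
This space contains the image of $\mathbb C[S_k]$. As $U_1^{\otimes k}$ has polynomially many irreducible $S_k$-summands,
$$\dim\Omega_k\ge(d+1)^{2k}/k^{O(1)}. \tag{3}$$
Let $\ell$ be the number of legs of $T_0\otimes T_0^*$.

*Claim 5.* If $K\ge|\mathbf a|+2k+\ell$, then $\dim\Omega_k\le(K+\ell)^\ell\,r(K)$.

*Proof.* Regard a half as a terminal whose other colour coordinate is 1 and which has no ends of the other side. Let $X$ be the span of the diagrams that have:

- the terminals $\mathbf a$, followed by $k$ halves of side 1 and $k$ halves of side 2;
- the legs $T_0\otimes T_0^*$;
- at least $K$ internal nodes.

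For $\xi\in X$, evaluating $\theta(\xi)$ at $p$ gives a tensor in $(\Lambda^1)^{\otimes k}\otimes(\Lambda^2)^{\otimes k}$. Let $\Phi(\xi)$ be the multilinear form obtained by pairing each factor with the opposite side through $y$.

By Claim 4 and (C), each element of $\Omega_k$ is the value at $p$ of an equivariant polynomial map. Multiplying the map by $(g/g(p))^K$ ensures that each of its monomials has at least $K$ box variables. By Lemma 3(a), it then equals $\theta(\xi)$ for some $\xi\in X$. As $y$ is nondegenerate on $U_1\times U_2$, the rank of $\Phi$ is at least $\dim\Omega_k$.

We define a second linear map $\Psi$ on $X$. Given a diagram, expand its boxes. In each term, turn internal vertices into terminals until there are exactly $K$ terminals, including all vertices adjacent to legs. Record the *pattern* that specifies, for each leg, the terminal or leg adjacent to it. Then delete the legs with their arcs and forget the colours. This maps $X$ to a direct sum of copies of $M_K$, one for each of the at most $(K+\ell)^\ell$ patterns.

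Suppose $\Psi(\xi)=0$. Unite each of the $2k$ halves with any fixed half of the opposite side that has a leg at every end, and make the resulting vertices internal. Call the result $\rho$. Consider a completion of $\rho$ without terminals. What is attached to the $K$ terminals in a term depends only on the pattern and the terminal labels of that term. So the value of $f$ on the completion is a linear function of $\Psi(\xi)$, and is zero.

Thus $\rho$ is a relation, and its coefficients vanish at $p$. As the attached halves vary, these coefficients determine $\Phi(\xi)$. So $\Phi(\xi)=0$. The rank of $\Phi$ is therefore at most that of $\Psi$. ∎

For any large $K$, take $k=\lfloor(K-|\mathbf a|-\ell)/2\rfloor$. By (3) and Claim 5, $r(K)\ge(d+1)^K/K^{O(1)}$. This completes the proof of Theorem 1. ∎

## 4 Extensions

### 4.1 Path decompositions

On a path decomposition, the base of Theorem 1 also bounds the time per step, after a precomputation.

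**Theorem 3.** *Let $f$ be as in Theorem 2, and let $d=\lim(1+r(k))^{1/k}$. After a precomputation of $2^{O(k)}$ operations that depends only on $f$ and $k$, the value $f(G)$ can be computed with $(d+o(1))^k m$ operations, for any graph $G$ of size $m$ given with a nice path decomposition of width $k$.*

*Proof.* In the notation of Section 3.6, $M_k$ is a quotient of the module induced from $M'$, regarded as a module over $S_{k'}\times S_{k-k'}$. Inducing an irreducible module gives at most as many summands as the index of the subgroup. So Lemma 6, with $\eta\to0$, shows that $M_k$ has $2^{o(k)}$ irreducible summands.

For each $s\le k+1$, split $M_s$ into irreducibles and give each of them Young's seminormal basis [21]. This is linear algebra over $\mathbb Q$ in dimension $2^{O(k)}$. An exchange of adjacent terminals now has at most two nonzero entries per column.

The other steps add a last terminal, make the last terminal internal, or add an arc between the last two terminals. They commute with $S_{s-2}$, and the seminormal bases are adapted to this subgroup. Over it, the target space has $2^{o(k)}$ irreducible summands. By Schur's lemma, these matrices have $2^{o(k)}$ nonzero entries per column. There are $O(km)$ steps in total, and each costs $(d+o(1))^k$ operations. ∎

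### 4.2 Conditional probabilities

Observed values are handled in Theorem 2 by setting inconsistent table entries to zero and dividing by the probability of the observations.

The connection rank of a product of two parameters is at most the product of their ranks, and the rank of a sum is at most the sum. So by Theorem 1, the CMSOL properties with matching identities are closed under Boolean operations. The probability of one such property, given another of positive probability, can thus also be computed with $2^{O(k)}n$ operations.

## 5 Conclusions

**Examples.** Both cases of Theorem 1 contain natural problems.

- The number of Hamiltonian cycles has base 6 [7]. Being a forest has rank $O(4^k)$ [20]. So both have matching identities.
- Connectivity has rank at least the number of partitions of $k$ terminals [9], so it falls under case (a).
- Being triangle-free falls under case (a) directly. Let $H_\sigma$ join $i$ to $t+i'$ by a path of length two whenever $i'\ne\sigma(i)$. Only the matching $\sigma$ can be added to $H_\sigma$ without creating a triangle.
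- Being a disjoint union of directed 2-cycles also falls under case (a). Here a nonzero row is determined by the terminal labels, a directed matching on the terminals, and the set of terminals already on a 2-cycle. So the bound $\lfloor k/2\rfloor!$ is sharp up to a factor $2^{O(k)}$.

**Time and space considerations.** The constant $C$ comes from a compactness argument, and we give no way to compute it from a formula. Theorems 2 and 3 therefore assert that an algorithm exists for each fixed parameter.

The lower bound in Theorem 1(a) applies to linear tables that must work against every multigraph on the other side of the separator. It does not exclude algorithms that use the absence of parallel arcs, or that use the small treewidth of the graphs on either side, as the algorithms in [18] do. Lower bounds on time are known for individual problems, under complexity assumptions [7, 20].

**Final conclusions.** For parameters of finite rank, identities among matchings decide whether linear tables of single exponential length exist. When they exist, the optimal base is an integer. Some questions remain open:

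- Is it decidable whether a CMSOL formula has matching identities, and can its base be computed?
- Does the same gap hold for simple graphs, when arcs between terminals are allowed on one side only?
- For which properties does the rank give a matching lower bound on time, under the (Strong) Exponential Time Hypothesis?
- Which bases occur over fields of positive characteristic?
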